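\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Qopt}{Q^{\mathrm{opt}}}

\title{Biased Client Selection in Federated Learning:\\
The Exact Error Floor and Minimax Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the clients in federated averaging are selected according to the current model,
the error need not tend to zero. Cho, Wang and Joshi bounded its limit by
$\frac83\kappa\Gamma(\tilde\rho/\bar\rho-1)$, where $\kappa$ is the condition number,
$\Gamma$ measures heterogeneity, and $\bar\rho,\tilde\rho$ measure selection skew.
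We determine the worst-case error floor of the averaged iterate exactly, in closed form,
as a function of these four parameters. It is at most $\Gamma(\tilde\rho/\bar\rho-1)$,
so the condition number disappears. We also determine the smallest floor attainable by
any estimator that sees only selectable clients. The two floors coincide for
$\bar\rho\le1$ and differ by a factor of at most two otherwise. Our finite-time bound
needs no bounded-gradient assumption, and its noise term decreases quadratically in
$\bar\rho$. For $\bar\rho\le\kappa/2$ it is minimax optimal up to a universal constant
after an explicit burn-in. The last iterate can be worse by a factor of order $\kappa$
for general strategies, but for \textsc{Power-of-choice} it obeys the smaller floor.
\end{abstract}

\section{Introduction}
In federated averaging (FedAvg) \cite{mcmahan}, a server repeatedly sends its model to
a few clients, which take several stochastic gradient steps on their own data. With
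full or unbiased participation, rates for smooth strongly convex objectives are known
without any bound on the gradients \cite{khaled,koloskova,scaffold,woodworth}. Less is
known when the choice of clients depends on the model being trained.

\paragraph{Biased Client Selection.}
Cho, Wang and Joshi \cite{cho} analyzed arbitrary strategies of this kind through two
skew parameters $\bar\rho\le\tilde\rho$. Assume that the stochastic gradients have
second moment at most $G^2$, and use the learning rate $\eta_t=1/(\mu(t+4\kappa))$.
In the notation of Sections~\ref{sec:pf} and~\ref{sec:ca}, their main theorem bounds
the expected error after $T$ iterations by
\begin{equation}\label{eq:cho}
\frac{1}{T+4\kappa}\left[\frac{4\kappa(32\tau^2G^2+\sigma^2/m)}{3\mu\bar\rho}
+8\kappa^2\Gamma+2\kappa LD^2\right]
+\frac{8\kappa\Gamma}{3}\left(\frac{\tilde\rho}{\bar\rho}-1\right).
\end{equation}
The skew analysis has since been adapted to weighted aggregation \cite{mansour} and to
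age-based selection \cite{javani}.

Other work restricts the selection process. Rodio et al.\ \cite{rodio} bound the bias
caused by model-independent availability through a divergence between client weights.
Morishita \cite{morishita} obtains an order-sharp floor when every client's weight has
small relative error and gradient heterogeneity is bounded. Ying et al.\ \cite{ying}
remove the bias with a different algorithm when each client participates with a fixed
positive probability. These results do not cover the general strategies of \cite{cho},
which may exclude different clients at different models. To our knowledge, neither the
sharp form of \eqref{eq:cho} nor a lower bound in its parameters was known.

\paragraph{Our Contributions.}
We find the exact worst-case floor of FedAvg with iterate averaging
(Theorem~\ref{thm:floor}). It is smaller than the floor in \eqref{eq:cho} by a factor
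greater than $8\kappa/3$. The same theorem improves the floor of the last iterate and
shows that $\kappa$ cannot be removed there. We then give a finite-time bound without
$G$ (Theorem~\ref{thm:rate}) and lower bounds for all algorithms, including the exact
information-theoretic floor (Theorem~\ref{thm:lower}). Finally, we show that
\textsc{Power-of-choice} needs no averaging (Theorem~\ref{thm:pow}).

The main new step is to apply the skew condition at a point \emph{beyond} the current
model, on the ray from the optimum (Lemma~\ref{lem:skew}). Several other ingredients
are borrowed. We treat local drift with the three-point inequality of \cite{scaffold}
and measure heterogeneity at the optimum as in \cite{khaled,koloskova}. The two-phase
learning rate follows \cite{stich}, and suffix averaging follows \cite{rakhlin}.
Lemma~\ref{lem:interp} and the use of piecewise quadratic worst cases come from smooth
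convex interpolation \cite{taylor}. That an averaged gradient method does not amplify
oracle errors measured in function value is familiar from \cite{devolder}.

\section{Problem Formulation}\label{sec:pf}
There are $K$ clients with objectives $F_k$ on a Euclidean space and weights $p_k\ge0$
summing to one. The goal is to minimize $F=\sum_kp_kF_k$. We write $w^*$ for its
minimizer, $F^*=F(w^*)$ and $F_k^*=\min F_k$.

\paragraph{Federated Averaging with Partial Client Participation.}
Round $r=0,1,\dots$ starts from a global model $w_r$ and a multiset $S_r$ of $m$
clients. Each member of $S_r$ takes $\tau$ stochastic gradient steps from $w_r$, with
deterministic learning rates $\eta_{r\tau},\dots,\eta_{r\tau+\tau-1}$. The mean of the
$m$ resulting models is $w_{r+1}$. Thus $R$ rounds contain $T=\tau R$ iterations. Put
\[
s_r=\sum_{i=0}^{\tau-1}\eta_{r\tau+i},\qquad
\widehat w_{R_0:R}=\frac{\sum_{r=R_0}^{R-1}s_rw_r}{\sum_{r=R_0}^{R-1}s_r},\qquad
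D=\|w_0-w^*\|.
\]
The server can maintain this average with no extra communication. A schedule is
\emph{admissible} if $0<\eta_t\le1/L$, $\eta_t\to0$ and $\sum_t\eta_t=\infty$, where
$L$ is the smoothness constant. The schedule of \cite{cho} is admissible.

\paragraph{Client Selection Strategy.}
A strategy $\pi$ assigns to each model $w$ the law of a random multiset $S(\pi,w)$ of
size $m$. Given the past, $S_r$ has the law of $S(\pi,w_r)$. Let $q_k(w)$ be the
expected multiplicity of client $k$ in $S(\pi,w)$, divided by $m$.

\section{Convergence Analysis}\label{sec:ca}
\subsection{Assumptions and Definitions}
Fix $0<\mu<L$ and let $\kappa=L/\mu$.

\begin{assumption}\label{as:1}
Each $F_k$ belongs to the class $\cF$ of $L$-smooth, $\mu$-strongly convex functions.
\end{assumption}
\begin{assumption}\label{as:2}
Given the past and the selected clients, the stochastic gradients are unbiased, have
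variance at most $\sigma^2$, and are independent across the members of $S_r$.
\end{assumption}

These are the assumptions of \cite{cho} without the bound $G$, which cannot hold on the
whole space for a strongly convex function \cite{nguyen}.

\begin{definition}[Objective Gap and Selection Skew \cite{cho}]
Let $H=\sum_kp_k(F_k-F_k^*)$ and $H_w=\sum_kq_k(w)(F_k-F_k^*)$. The local-global
objective gap is $\Gamma=H(w^*)$. A strategy has skews $0\le\bar\rho\le\tilde\rho$ if
\begin{equation}\label{eq:skewdef}
H_w(v)\ge\bar\rho\,H(v)\quad\text{and}\quad H_w(w^*)\le\tilde\rho\,\Gamma
\qquad\text{for all }w,v.
\end{equation}
\end{definition}

The skews in \cite{cho} are the best constants in \eqref{eq:skewdef}. Letting
$\|v\|\to\infty$ shows that $\bar\rho\le\kappa$. Since $\bar\rho$ may always be
decreased, we assume $\bar\rho<\kappa$. An \emph{instance} consists of clients, weights,
gradient oracles and a strategy that satisfy these conditions for given
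$(L,\mu,\sigma,\Gamma,\bar\rho,\tilde\rho)$. Its dimension and number of clients are
unrestricted. We abbreviate
\[
\eps=(\tilde\rho-\bar\rho)\Gamma,\qquad \lambda=\mu(1+\bar\rho),\qquad
\rho_+=\max\{\bar\rho,1/\kappa\},\qquad c=\frac{\bar\rho^2}{\kappa-\bar\rho}.
\]

\begin{definition}[Error Floors]
Let $\varphi(t)=\kappa-(\kappa-t)^2/(\kappa-1)$. For $b\ge1$ define
\begin{equation}\label{eq:nub}
\nu_b=\min_{1\le t\le\kappa}\frac{b+ct^2}{\varphi(t)},\qquad
Q_b=\frac{\eps}{\bar\rho+\nu_b}.
\end{equation}
Set $Q=Q_1$ and $\Qopt=Q_{\max\{1,\bar\rho\}}$.
\end{definition}

The proof of Lemma~\ref{lem:skew} gives the closed form
\begin{equation}\label{eq:Q}
Q=\frac{(\tilde\rho-\bar\rho)\Gamma}{\bar\rho+\nu_1},\qquad
\nu_1=\frac{c+1/\kappa}{2}+\sqrt{\frac{(c+1/\kappa)^2}{4}+c\Big(1-\frac1\kappa\Big)}.
\end{equation}
Hence $c\le\nu_1\le c+1/\kappa+\sqrt c$. Taking $t=1$ in \eqref{eq:nub} gives
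$\nu_b\le b+c$, so $\Qopt\le Q\le2\Qopt$.

\subsection{Main Convergence Result}
\begin{theorem}[Exact Error Floor]\label{thm:floor}
Under Assumptions~\ref{as:1} and~\ref{as:2}, fix any $m$, $\tau$ and admissible
schedule.
\begin{enumerate}
\item[(a)] Every instance satisfies
\[
\limsup_{R\to\infty}\ \E F(\widehat w_{0:R})-F^*\le Q,
\]
and for every choice of the parameters some instance attains equality.
\item[(b)] Every instance satisfies
\[
\limsup_{R\to\infty}\ \E F(w_R)-F^*\le\Lambda\eps,\qquad
\Lambda=\min\Big\{\frac{2\kappa}{1+\bar\rho},\ \frac{10\kappa}{(1+\bar\rho)^2}\Big\}.
\]
If $\kappa\ge4(1+\bar\rho)$, then for some instance the left side is at least
$\kappa\eps/(600(1+\bar\rho)^2)$.
\end{enumerate}
\end{theorem}

For finite horizons we measure the selected gradients at the optimum by
\[
\zeta_S^2=\sup_w\E\Big\|\frac1m\sum_{k\in S(\pi,w)}\nabla F_k(w^*)\Big\|^2,\qquad
\zeta^2=\sup_w\sum_kq_k(w)\|\nabla F_k(w^*)\|^2.
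\]
No new assumption is involved, since $\|\nabla F_k\|^2\le2L(F_k-F_k^*)$ gives
$\zeta_S^2\le\zeta^2\le2L\tilde\rho\Gamma$. Throughout, $C$ denotes a universal
constant.

\begin{theorem}[Convergence in Finite Time]\label{thm:rate}
Under Assumptions~\ref{as:1} and~\ref{as:2}, let $\alpha\in(0,1]$ and $R=3N$ for an
integer $N\ge1$. In round $r$ use the learning rate $s_r/\tau$, where
\[
s_r=\frac{6}{\alpha\lambda\,(\gamma+\max\{r-N,0\})},\qquad
\gamma=\frac{144L}{\alpha^2\lambda}.
\]
Then every instance satisfies
\begin{equation}\label{eq:rate}
\E F(\widehat w_{2N:R})-F^*\le
\underbrace{Q+\frac{3\alpha\eps}{\rho_+}}_{\text{bias}}
+\underbrace{\frac{C\,\mathcal V_R}{\rho_+}}_{\text{vanishing error}}
\end{equation}
and $\E F(w_R)-F^*\le\Lambda(\eps+C\mathcal V_R)$, where
\[
\mathcal V_R=\frac{\zeta_S^2+L\eps+\sigma^2/(m\tau)}{\alpha\lambda R}
+\frac{L(\zeta^2+\sigma^2/\tau)}{\alpha^3\lambda^2R^2}
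+\frac{LD^2}{\alpha R}\exp\Big(-\frac{\alpha\lambda R}{288L}\Big).
\]
\end{theorem}

The proofs are in Appendices~\ref{app:floor} and~\ref{app:rate}. With
$\alpha=R^{-1/2}$, the right side of \eqref{eq:rate} is $Q+O(R^{-1/2})$. With $\alpha$
fixed, the vanishing error is $O(1/R)$.

\paragraph{The Non-vanishing Bias.}
The floor in \eqref{eq:cho} equals $8\kappa\eps/(3\bar\rho)$. In contrast,
$Q\le\eps/\bar\rho$, with equality in the limit $\kappa\to\infty$. For $\kappa=100$ and
$\bar\rho=1$, the two floors are about $267\eps$ and $0.90\eps$. Reaching $Q$ in
Theorem~\ref{thm:floor} requires no knowledge of the skews. Part (b) improves the floor
in \eqref{eq:cho} for the same schedule and the same output, by a factor of order
$\bar\rho$ when $\bar\rho$ is large.

\paragraph{Skew and Convergence Speed.}
Take $\alpha=1$ and $\bar\rho\ge1$. The noise term in \eqref{eq:cho} has order
$\kappa\sigma^2/(\mu\bar\rho mT)$, and the leading noise term in \eqref{eq:rate} has
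order $\sigma^2/(\mu\bar\rho^2mT)$. The term $\kappa\tau G^2/(\mu\bar\rho R)$ becomes
$\zeta_S^2/(\mu\bar\rho^2R)+O(R^{-2})$. For unbiased sampling with replacement we have
$\eps=0$ and $\zeta_S^2=\zeta^2/m$, and we recover the usual sampling, noise and drift
terms \cite{koloskova,scaffold}.

\subsection{Lower Bounds for All Algorithms}
We consider two kinds of possibly randomized procedures. Both know the parameters but
not the instance. An \emph{informed estimator} is given the strategy and the entire
objective of every client that the strategy can select. An \emph{$R$-round algorithm}
chooses a model $w$ in each round, receives $S(\pi,w)$, and makes $\tau$ stochastic
gradient queries to each selected client at adaptively chosen points. Either may output
any point $\widehat w$. Its \emph{worst-case error} is the supremum of
$\E F(\widehat w)-F^*$ over instances. Let $Z=L\tilde\rho\Gamma+\sigma^2/(m\tau)$.

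\begin{theorem}[Minimax Error]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] The smallest worst-case error of an informed estimator is exactly $\Qopt$.
\item[(b)] If $R\ge L/\lambda$, every $R$-round algorithm has worst-case error at least
\[
\max\Big\{\Qopt,\ \frac{Z}{80\rho_+\lambda R}\Big\}.
\]
This holds already on instances with $\|w^*\|^2\le\max\{4\eps/\lambda,\,Z/(\lambda^2R)\}$.
\item[(c)] Suppose $\bar\rho\le\kappa/2$, $Z>0$ and
$R\ge\frac L\lambda\max\{m,\,288\log(\lambda LD^2/Z)\}$. Then the bound \eqref{eq:rate}
with $\alpha=1$ is at most $C$ times the bound in (b).
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. When $\eps>0$, the floor of averaged FedAvg
therefore equals the information-theoretic floor exactly when $\bar\rho\le1$. Server
memory, momentum or reweighting cannot improve it by more than a factor of two. This is
consistent with debiasing results such as \cite{ying}, because the skew conditions
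permit a strategy that never selects some clients.

\section{The \textsc{Power-of-choice} Client Selection Strategy}
\textsc{Power-of-choice} \cite{cho} draws a set $\mathcal A$ of $d$ candidates from a
law that does not depend on the model. It then selects the $m$ candidates with the
largest losses. We also allow $\mathcal A$ to be a multiset. Define
\[
\Phi(w)=\E_{\mathcal A}\max_{S\subseteq\mathcal A,\,|S|=m}\frac1m\sum_{k\in S}F_k(w).
\]
This function is $\mu$-strongly convex, and we call its minimizer $w_\Phi$. The
observation that selecting the largest losses gives a stochastic subgradient of such a
function is due to Kawaguchi and Lu \cite{kawaguchi}, for centralized SGD. We combine
it with our skew inequality to control the error in the original objective.

\begin{theorem}[Convergence of \textsc{Power-of-choice}]\label{thm:pow}
Under Assumptions~\ref{as:1} and~\ref{as:2}, every admissible schedule gives
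$\E\|w_R-w_\Phi\|^2\to0$ and
\[
\lim_{R\to\infty}\E F(w_R)-F^*=F(w_\Phi)-F^*\le Q.
\]
Equality holds on an instance with $m=2$ and $d=K=4$. If each client $k$ has expected
multiplicity $dp_k$ in $\mathcal A$, then also
\begin{equation}\label{eq:disp}
F(w_\Phi)-F^*\le\Big[\Big(\frac dm-1\Big)\sum_kp_k\big(F_k(w^*)-F^*\big)^2\Big]^{1/2}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:pow}. The condition for \eqref{eq:disp} holds for
sampling with replacement according to $p$, and for uniform sampling without
replacement when the weights are equal. In these cases the bias is zero whenever all
clients have the same loss at $w^*$, however large $\Gamma$ is.

\section{Concluding Remarks}
We have determined the worst-case cost of biased selection in terms of selection skew,
both for averaged FedAvg and for arbitrary estimators. For $\bar\rho>1$, our estimator
attaining $\Qopt$ is not computationally efficient, and we do not know whether a
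practical method closes the remaining factor of at most two. We have also not determined
the minimax finite-time error before the burn-in of Theorem~\ref{thm:lower}(c), or for
$\bar\rho>\kappa/2$.

\appendix
\section{Preliminaries for the Proofs}
We write $\rho=\bar\rho$, $f=F-F^*$ and $g_w=H_w-\rho\Gamma$. Since $H=f+\Gamma$,
condition \eqref{eq:skewdef} says that each $g=g_w$ satisfies
\begin{equation}\label{eq:pair}
f,g\in\cF,\qquad \min f=f(w^*)=0,\qquad g\ge\rho f,\qquad g(w^*)\le\eps.
\end{equation}
Rescaling the variable preserves function values, so we set $\mu=1$ and $L=\kappa$
where convenient.

\begin{lemma}\label{lem:interp}
Let $\mu=1$ and let $f\in\cF$ have minimum $0$ at $w^*$. For $x=w-w^*\ne0$ put
$t=\langle\nabla f(w),x\rangle/\|x\|^2$. Then $t\in[1,\kappa]$ and
$f(w)\le\varphi(t)\|x\|^2/2$.
\end{lemma}
\begin{proof}
The function $u\mapsto\langle\nabla f(w^*+ux),x\rangle/\|x\|^2$ on $[0,1]$ goes from
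$0$ to $t$ with slopes in $[1,\kappa]$. It is therefore at most
$\min\{\kappa u,\,t-1+u\}$. The integral of this minimum is
$t-\frac12-\frac{(t-1)^2}{2(\kappa-1)}=\varphi(t)/2$.
\end{proof}

\begin{lemma}[Skew inequality]\label{lem:skew}
There is $\theta\ge0$, depending only on $\rho$ and $\kappa$, such that every pair
satisfying \eqref{eq:pair} and every $w=w^*+x$ obey
\begin{equation}\label{eq:key}
g(w)-g(w^*)+\frac\mu2\|x\|^2+\theta\langle\nabla g(w),x\rangle
\ge(\rho+\nu_1)\big(f(w)-Q\big).
\end{equation}
Moreover, $\omega=\frac{\rho+\nu_1}{1+\theta}$ and $M=\frac{\mu+\theta L}{1+\theta}$
satisfy $\omega\ge\rho_+$ and $M^2\le2L\lambda$.
\end{lemma}
\begin{proof}
Set $\mu=1$. Let $a\in(1,\kappa]$ solve $ca(a-1)=1-a/\kappa$, and put
\[
\theta=\frac{\rho a}{\kappa-\rho},\qquad \nu=ca+\frac1\kappa,\qquad
\nu'=\frac{\nu}{\kappa-1}.
\]
Then $\rho\theta=ca$ and $(\kappa-\rho)\theta^2=ca^2$. The equation for $a$ gives
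$\nu(a-1)=1-1/\kappa$, and hence $\kappa(a-1)\nu'=1$ and $ca=(\kappa-a)\nu'$. Since
$\nu\varphi(t)=\nu'(2\kappa t-t^2-\kappa)$, comparing coefficients yields
\begin{equation}\label{eq:square}
1+2cat-ca^2-\nu\varphi(t)=\nu'(t-a)^2.
\end{equation}
Adding $c(t-a)^2$ to both sides shows that $\nu=\nu_1$. Multiplying
$\nu(a-1)=1-1/\kappa$ by $c$ gives $\nu(\nu-c-1/\kappa)=c(1-1/\kappa)$, which proves
\eqref{eq:Q}.

Inequality \eqref{eq:key} is trivial for $x=0$. Otherwise take $t$ as in
Lemma~\ref{lem:interp}. Smoothness of $g$ and strong convexity of $f$ give
\[
0\le(g-\rho f)(w+\theta x)\le g(w)-\rho f(w)+\theta\langle\nabla g(w),x\rangle
-\rho\theta t\|x\|^2+\frac{\kappa-\rho}{2}\theta^2\|x\|^2.
\]
The left side of \eqref{eq:key} is thus at least
$\rho f(w)-\eps+\frac12(1+2cat-ca^2)\|x\|^2$. By \eqref{eq:square} and
Lemma~\ref{lem:interp}, this is at least $(\rho+\nu)f(w)-\eps$, as required.

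Next, $\omega=\rho+\frac1{\kappa(1+\theta)}\ge\rho$. Also
$\frac\theta{1+\theta}=\frac{\rho a}{\kappa-\rho+\rho a}\le\rho$, so
$\omega\ge\rho+\frac{1-\rho}\kappa\ge\frac1\kappa$. Finally, the inequality
$ca^2\le1+ca$ reads $\kappa\theta^2\le1+\rho\theta(1+\theta)$. Hence
\[
(1+\kappa\theta)^2=1+\kappa(2\theta+\kappa\theta^2)\le1+\kappa(1+\rho)(1+\theta)^2,
\]
and so $M^2\le2\kappa(1+\rho)$.
\end{proof}

Now fix one round and condition on the past. Denote its initial model by $w=w^*+x$, its
final model by $w^+$, and its learning rates by $\eta_0,\dots,\eta_{\tau-1}$, with sum
$s$. Let $g=g_w$ and $\chi=\sum_i(\eta_i/s)^2\le1$. For equal rates, $\chi=1/\tau$.
For $\alpha\in(0,1]$ define
\begin{gather*}
V=\zeta_S^2+\frac{\chi\sigma^2}{m},\qquad W=\zeta^2+2\chi\sigma^2,\qquad
U=\frac32sV+\frac4\alpha Ls^2W,\\
P=\frac{\|x\|^2-\E\|w^+-w^*\|^2}{2s}.
\end{gather*}

\begin{lemma}[Progress in one round]\label{lem:round}
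If $s\le\alpha/(24L)$, then
\begin{align}
g(w)-g(w^*)+\tfrac\mu4\|x\|^2&\le P+U,\label{eq:coarse}\\
\omega\big(f(w)-Q\big)&\le(1+\alpha)(P+U)+\alpha\eps.\label{eq:fine}
\end{align}
Inequality \eqref{eq:coarse} also holds with any fixed point in place of $w^*$,
including in the definitions of $x$, $P$, $\zeta_S$ and $\zeta$.
\end{lemma}
\begin{proof}
Let $w_{ki}=w+e_{ki}$ be the model of client $k$ after $i$ local steps. Write
$\Av X_{ki}=\E\big[\frac1m\sum_{k\in S}\sum_i\frac{\eta_i}sX_{ki}\big]$, and set
\begin{gather*}
B_{ki}=F_k(w^*)-F_k(w_{ki})-\langle\nabla F_k(w_{ki}),w^*-w_{ki}\rangle,\\
B=\Av B_{ki},\qquad \mathcal E=\Av\|e_{ki}\|^2,\qquad
J=\Av\langle\nabla F_k(w_{ki}),x\rangle.
\end{gather*}
Since $F_k\in\cF$,
\begin{equation}\label{eq:breg}
B_{ki}\ge\tfrac\mu2\|x+e_{ki}\|^2,\qquad
\|\nabla F_k(w_{ki})-\nabla F_k(w^*)\|^2\le2LB_{ki}.
\end{equation}

\emph{Second moments.} Split each stochastic gradient into its noise, the difference
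$\nabla F_k(w_{ki})-\nabla F_k(w^*)$, and $\nabla F_k(w^*)$. The noise terms are
uncorrelated. Jensen's inequality and \eqref{eq:breg} give
$\E\|w^+-w\|^2\le s^2(3V+6LB)$, so
\begin{equation}\label{eq:P}
P\ge J-\tfrac32sV-3sLB.
\end{equation}
Put $t_i=\sum_{j<i}\eta_j$. The same splitting gives
\[
\E\frac1m\sum_{k\in S}\|e_{ki}\|^2\le3\big(s^2\chi\sigma^2+2t_isLB+t_is\zeta^2\big).
\]
Since $\sum_i(\eta_i/s)t_i\le s/2$, we obtain
\begin{equation}\label{eq:drift}
\mathcal E\le3s^2(LB+W/2).
\end{equation}

\emph{Two bounds on $J$.} By the definition of $B_{ki}$ and smoothness,
\[
\langle\nabla F_k(w_{ki}),x\rangle\ge F_k(w)-F_k(w^*)+B_{ki}-\tfrac L2\|e_{ki}\|^2.
\]
We average this inequality, and separately use the Lipschitz continuity of
$\nabla F_k$. As $w$ is fixed before $S$ is drawn, we get
\begin{align}
J&\ge g(w)-g(w^*)+B-\tfrac L2\mathcal E,\label{eq:J1}\\
J&\ge\langle\nabla g(w),x\rangle-L\|x\|\sqrt{\mathcal E}.\label{eq:J2}
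\end{align}

\emph{Proof of \eqref{eq:coarse}.} From $\|x+e\|^2\ge\frac34\|x\|^2-3\|e\|^2$ and
\eqref{eq:breg} we get $\frac23B\ge\frac\mu4\|x\|^2-L\mathcal E$. Combining this with
\eqref{eq:P}--\eqref{eq:J1} gives
\[
P\ge g(w)-g(w^*)+\tfrac\mu4\|x\|^2+\big(\tfrac13-3sL-\tfrac92s^2L^2\big)B
-\tfrac32sV-\tfrac94Ls^2W.
\]
The coefficient of $B$ is at least $1/6$. This proves \eqref{eq:coarse}, and no
property of $w^*$ has been used so far. By \eqref{eq:pair} we have
$g(w)-g(w^*)\ge\frac{\rho\mu}2\|x\|^2-\eps$, so also
\begin{equation}\label{eq:absorb}
\tfrac\lambda4\|x\|^2+\tfrac16B\le P+U+\eps.
\end{equation}

\emph{Proof of \eqref{eq:fine}.} By \eqref{eq:breg},
$B\ge\frac\mu2\|x\|^2-\mu\|x\|\sqrt{\mathcal E}$. Insert this in \eqref{eq:J1}, add
$\theta$ times \eqref{eq:J2}, and divide by $1+\theta$. Lemma~\ref{lem:skew} and
Young's inequality give
\[
J\ge\omega(f(w)-Q)-M\|x\|\sqrt{\mathcal E}-\tfrac L2\mathcal E
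\ge\omega(f(w)-Q)-\frac{\alpha\lambda}4\|x\|^2-\frac{5L}{2\alpha}\mathcal E.
\]
We have $3sL+\frac{15}{2\alpha}s^2L^2\le\alpha/6$. Hence \eqref{eq:P} and
\eqref{eq:drift} yield
\[
P+U\ge\omega(f(w)-Q)-\alpha\big(\tfrac\lambda4\|x\|^2+\tfrac16B\big).
\]
Now apply \eqref{eq:absorb}.
\end{proof}

Let $\Delta_r=\E\|w_r-w^*\|^2$, which is finite for each $r$, and let $P_r,U_r$ be the
values of $P,U$ in round $r$. Then $s_r\E P_r=(\Delta_r-\Delta_{r+1})/2$. If
$s_r\le\alpha/(24L)$, inequality \eqref{eq:absorb} gives
\begin{equation}\label{eq:rec}
\Delta_{r+1}\le(1-s_r\lambda/2)\Delta_r+2s_r(\eps+U_r).
\end{equation}

\begin{lemma}\label{lem:convert}
If $\Delta_r\le4e/\lambda$ for some $e\ge\eps$, then $\E f(w_r)\le\Lambda e$.
\end{lemma}
\begin{proof}
Write $x=w-w^*$. The bound $f(w)\le\frac L2\|x\|^2$ gives
$\E f(w_r)\le2\kappa e/(1+\rho)$. Any $g$ in \eqref{eq:pair} is nonnegative and
$L$-smooth, so $\|\nabla g(w^*)\|^2\le2L\eps$ and
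$\rho f(w)\le g(w)\le2\eps+L\|x\|^2$. Thus $(1+\rho)f(w)\le2\eps+\frac32L\|x\|^2$.
Since $1+\rho\le2\kappa$, this gives $\E f(w_r)\le10\kappa e/(1+\rho)^2$.
\end{proof}

\paragraph{Building instances.}
All our hard instances have a variable $(y,z)$ with $z\in\mathbb R$. Gradients are
exact unless stated otherwise. Given $f^\circ\in\cF$ with minimum $0$ at $y^*$, take two
clients of weight $1/2$ with objectives
$f^\circ(y)+\frac\mu2(z\pm\sqrt{2\Gamma/\mu})^2$. Then $w^*=(y^*,0)$, the gap is
$\Gamma$, and $f=f^\circ+\frac\mu2z^2$.

Let $h\in\cF$ have minimum $0$ and let $e\ge0$. To \emph{play} $(h,e)$ is to select $m$
copies of a client of weight zero with objective $h(y)+\frac L2(z\pm\sqrt{2e/L})^2$,
using a fair random sign. If the strategy plays a possibly random $(h,e)$ at $w$, then
\[
g_w=g^\circ+\tfrac L2z^2,\qquad\text{where }g^\circ=\E[h+e]-\rho\Gamma.
\]
Since $L\ge\rho\mu$, the skew conditions hold as soon as
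\begin{equation}\label{eq:feas}
g^\circ\ge\rho f^\circ,\qquad g^\circ(y^*)\le\eps.
\end{equation}
To play a given $g^\circ\in\cF$ satisfying \eqref{eq:feas}, take
$h=g^\circ-\min g^\circ$ and $e=\rho\Gamma+\min g^\circ\ge0$. The $y$-coordinate of
FedAvg then performs gradient descent on $g^\circ$.

Zero weights only shorten the formulas. If $\Gamma>0$, giving these clients a small
weight $\delta$ and renormalizing multiplies $H$ by $1+O(\delta)$ uniformly and leaves
the trajectory unchanged. The minimizer, the gap and the skews then converge to the
values above as $\delta\to0$.

\begin{lemma}[Extremal pair]\label{lem:hard}
Let $\mu=1$, $\eps>0$ and $b\in[1,\kappa]$. There are $\phi,\psi\in\cF$ on $\mathbb R$
and numbers $\bar y>0$, $g_0\ge0$ such that $\phi$ has minimum $0$ at $\bar y$, $\psi$
has minimum $0$ at $0$, and
\[
\phi(0)=Q_b,\qquad \psi(y)\ge\tfrac b2y^2,\qquad
g_0+\psi\ge\rho\phi,\qquad g_0+\psi(\bar y)=\eps.
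\]
\end{lemma}
\begin{proof}
Let $a$ attain the minimum in \eqref{eq:nub}, and put $u=(\kappa-a)/(\kappa-1)$. Define
$\bar y$ by $\varphi(a)\bar y^2/2=Q_b$. Let $\phi$ and $\psi$ be the $C^1$ piecewise
quadratic functions with the stated minima and
\[
\phi''=\begin{cases}\kappa&\text{on }[u\bar y,\bar y],\\1&\text{elsewhere,}\end{cases}
\qquad
\psi''=\begin{cases}b&\text{on }[0,\bar y],\\\kappa&\text{elsewhere.}\end{cases}
\]
Then $\psi(y)\ge by^2/2$. Integration gives $\phi'(0)=-a\bar y$ and
$\phi(0)=\frac12(\kappa-(\kappa-1)u^2)\bar y^2=Q_b$. Set
$g_0=\rho Q_b+ca^2\bar y^2/2$. Then
\[
g_0+\psi(\bar y)=\rho Q_b+\tfrac12(b+ca^2)\bar y^2=(\rho+\nu_b)Q_b=\eps.
\]
On $[0,\bar y]$ we have $\rho\phi\le\rho Q_b\le g_0$. For $y>\bar y$ we have
$\rho\phi(y)=\frac\rho2(y-\bar y)^2\le\psi(y)$. For $y<0$,
\[
g_0+\psi(y)-\rho\phi(y)
=\frac{\kappa-\rho}2\Big(y+\frac{\rho a\bar y}{\kappa-\rho}\Big)^2\ge0.\qedhere
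\]
\end{proof}

\section{Proof of Theorem~\ref{thm:floor}}\label{app:floor}
\paragraph{Upper bounds.}
Fix $\alpha\in(0,1]$ and choose $r_0$ such that $s_r\le\alpha/(24L)$ for $r\ge r_0$.
Take expectations in \eqref{eq:fine}, multiply by $s_r$ and sum over $r_0\le r<R$. The
terms $s_r\E P_r$ sum to at most $\Delta_{r_0}/2$. Since $U_r\to0$ and
$\sum_rs_r=\infty$, Jensen's inequality gives
$\limsup\E f(\widehat w_{0:R})\le Q+\alpha\eps/\omega$. Letting $\alpha\to0$ proves the
bound in (a).

Recursion \eqref{eq:rec} gives $\limsup\Delta_r\le4\eps/\lambda$, and
Lemma~\ref{lem:convert} then proves the bound in (b). The lower bounds are trivial for
$\eps=0$, so assume $\eps>0$.

\paragraph{Equality in (a).}
Apply Lemma~\ref{lem:hard} with $b=1$. Take $f^\circ=\phi$ and always play
$g^\circ=g_0+\psi$. Gradient descent on $\psi$ with an admissible schedule converges to
$0$, and so do its weighted averages. Since $f\ge\phi(y)$ and $\phi(0)=Q$, equality
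holds.

\paragraph{Lower bound in (b).}
Here $L\ge4\lambda$. Put $A=L/(4(1+\rho))\in[\mu,L]$ and
$\bar y=\sqrt{\eps/(2\lambda)}$. On $\mathbb R^2$ define
\begin{gather*}
f^\circ=\tfrac\mu2y_1^2+\tfrac A2y_2^2,\qquad
g_1^\circ=\lambda\bar y^2+\lambda(y_1-\bar y)^2+\tfrac L2y_2^2,\\
g_2^\circ=\tfrac L{16}(y_1+y_2)^2+\tfrac L4(y_1-y_2)^2.
\end{gather*}
The Hessian of $g_1^\circ$ has eigenvalues $2\lambda$ and $L$, and that of $g_2^\circ$
has eigenvalues $L/4$ and $L$. Both functions are therefore in $\cF$. Both satisfy
\eqref{eq:feas}, because
\[
g_1^\circ\ge\tfrac\lambda2y_1^2+\tfrac L2y_2^2,\qquad
g_2^\circ\ge\tfrac L8\|y\|^2,\qquad g_1^\circ(0)=\eps,\qquad g_2^\circ(0)=0.
\]
Let $l(y)=y_1+3y_2$. The strategy plays $g_2^\circ$ if $l(y)\ge0.99\bar y$ at the start
of the round, and $g_1^\circ$ otherwise. The trajectory of $y$ is deterministic.

A step on $g_j^\circ$ satisfies
$\|y^+\|\le(1-\eta\mu)\|y\|+\eta\|\nabla g_j^\circ(0)\|$. The trajectory is thus
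bounded, and the movement within a round tends to zero. If only $g_1^\circ$ were played
from some time on, $y$ would converge to $(\bar y,0)$, where $l>0.99\bar y$. If only
$g_2^\circ$ were played, it would converge to $0$. Both contradict the rule. Hence
infinitely many rounds play $g_2^\circ$ and end with $l<0.99\bar y$.

In such a round, consider the first step that decreases $l$. At its starting point,
$l(y)\ge0.99\bar y$ and $l(\nabla g_2^\circ(y))=\frac L2(3y_2-y_1)>0$. It follows that
$6y_2>l(y)\ge0.99\bar y$. Since the movement within a round vanishes,
\[
\limsup_{R\to\infty}\E f(w_R)\ge\frac A2\Big(\frac{0.99\bar y}6\Big)^2
=\frac{0.99^2\,\kappa\eps}{576(1+\rho)^2}\ge\frac{\kappa\eps}{600(1+\rho)^2}.
\]

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
Put $n_r=\gamma+\max\{r-N,0\}$ and $\beta_r=s_r\lambda/2=3/(\alpha n_r)$. We have
$s_r\le s_0=\alpha/(24L)$, so Lemma~\ref{lem:round} applies in every round. Also
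$\beta_r\le1/24$, because $\lambda\le2L$. From the definition of $U_r$,
\[
U_{r+1}\ge(n_r/n_{r+1})^2U_r\ge(1-2/n_r)U_r\ge(1-\tfrac23\beta_r)U_r.
\]
Equivalently, $3(1-\beta_r)U_r+\beta_rU_r\le3U_{r+1}$. Recursion \eqref{eq:rec} reads
$\Delta_{r+1}\le(1-\beta_r)\Delta_r+\frac4\lambda\beta_r(\eps+U_r)$, so by induction
\[
\Delta_r\le D^2\prod_{j<r}(1-\beta_j)+\frac4\lambda(\eps+3U_r).
\]
In the first $N$ rounds, $\beta_j=\alpha\lambda/(48L)$. Therefore
\begin{equation}\label{eq:dist}
\Delta_r\le\Pi D^2+\frac4\lambda(\eps+3U_r)\quad(r\ge N),\qquad
\Pi=\exp\Big(-\frac{\alpha\lambda R}{144L}\Big).
\end{equation}

Let $h=1+\gamma/N$. Since $s_{2N}=18/(\alpha\lambda Rh)$, we have
$hU_r\le C\mathcal V_R$ for $r\ge2N$. The inequality $ue^{-u}\le1$ gives
$\lambda\Pi\le\frac{288L}{\alpha R}\sqrt\Pi$, so $\lambda\Pi D^2\le C\mathcal V_R$.
Thus $\Delta_R\le\frac4\lambda(\eps+C\mathcal V_R)$, and Lemma~\ref{lem:convert} proves
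the bound for the last iterate.

For the average, let $\Sigma=\sum_{r=2N}^{R-1}s_r$. Then
$\Sigma\ge\frac{6N}{\alpha\lambda(\gamma+2N)}\ge\frac3{\alpha\lambda h}$. By
\eqref{eq:dist} and the identity $\alpha h=\alpha+\frac{432L}{\alpha\lambda R}$,
\[
\frac1\Sigma\sum_{r=2N}^{R-1}s_r\E P_r\le\frac{\Delta_{2N}}{2\Sigma}
\le\alpha h\Big(\frac{\lambda\Pi D^2}6+\frac23\eps+2U_{2N}\Big)
\le\frac23\alpha\eps+C\mathcal V_R.
\]
Average \eqref{eq:fine} with weights $s_r/\Sigma$ and apply Jensen's inequality. This
gives $\omega(\E f(\widehat w_{2N:R})-Q)\le3\alpha\eps+C\mathcal V_R$. Since
$\omega\ge\rho_+$, inequality \eqref{eq:rate} follows.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\paragraph{Lower bound in (a).}
Assume $\eps>0$ and set $\mu=1$. Apply Lemma~\ref{lem:hard} with $b=\max\{1,\rho\}$. On
$\mathbb R^n$ define
\[
g^\circ(y)=g_0+\sum_{j=1}^n\psi(y_j),\qquad
f_i^\circ(y)=\phi(y_i)+\frac12\sum_{j\ne i}y_j^2\quad(1\le i\le n).
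\]
The minimizer of $f_i^\circ$ is $\bar y$ times the $i$th basis vector, where
$g^\circ=\eps$. Since $b\ge\rho$, we also have $g^\circ\ge\rho f_i^\circ$. Always
playing $g^\circ$ thus gives $n$ instances with the same strategy and the same
selectable clients. The output has the same law in all of them. By strong convexity of
$\phi$, every $y$ satisfies
\[
\frac1n\sum_if_i^\circ(y)\ge Q_b+\frac{\phi'(0)}n\sum_iy_i+\frac12\|y\|^2
\ge Q_b-\frac{\phi'(0)^2}{2n}.
\]
Letting $n\to\infty$ gives the lower bound $\Qopt$. The argument applies equally to
$R$-round algorithms. These instances have $\|w^*\|^2\le2\eps/b\le4\eps/\lambda$.

\paragraph{Upper bound in (a).}
An informed estimator knows $g=g_w$ for a fixed $w$. It suffices to find one point at
which every $f$ satisfying \eqref{eq:pair} with this $g$ is at most $\Qopt$.

If $\rho\le1$, take the minimizer of $g$. The left side of \eqref{eq:key} is
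nonpositive there, so $f\le Q=\Qopt$.

Let $\rho>1$ and $\mu=1$. The sets $\{f\le\Qopt\}$ are compact, so it is enough to
treat finitely many functions $f_i$, with minimizers $w_i^*$. Translate so that $0$
minimizes $\max_if_i$, with value $v$. We may assume $v>0$. By first-order optimality,
there is a random index $i$ with $f_i(0)=v$ almost surely and $\E\nabla f_i(0)=0$. Put
$u_i=\frac\rho{\kappa-\rho}\nabla f_i(0)$. For each fixed $j$, smoothness of $g$ and
strong convexity of $f_i$ give
\[
\eps+\langle\nabla g(w_j^*),u_i\rangle+\frac\kappa2\|u_i\|^2\ge g(w_j^*+u_i)
\ge\rho\Big(v+\langle\nabla f_i(0),w_j^*+u_i\rangle+\frac12\|w_j^*+u_i\|^2\Big).
\]
Taking the expectation over $i$ yields
\[
\eps\ge\rho v+\frac\rho2\|w_j^*\|^2+\frac c2\E\|\nabla f_i(0)\|^2.
\]
Now average over $j$ with the law of $i$. Let $t_i$ be the number given by
Lemma~\ref{lem:interp} for $f_i$ at $0$, so that $\|\nabla f_i(0)\|\ge t_i\|w_i^*\|$.
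Then
\[
\eps\ge\rho v+\tfrac12\E\big[(\rho+ct_i^2)\|w_i^*\|^2\big]
\ge\rho v+\tfrac12\nu_\rho\E\big[\varphi(t_i)\|w_i^*\|^2\big]\ge(\rho+\nu_\rho)v.
\]
Hence $v\le\Qopt$.

\paragraph{Proof of (b).}
The bound $\Qopt$ was proved above. For the other bound we use Le Cam's two-point
method. Let $\ell=\mu\max\{1,\rho\}\in[\lambda/2,\lambda]$ and
$A=\ell/\rho_+\in[\mu,L]$. Note that $\rho A\le\ell$. Consider two instances with
$f_\pm^\circ(y)=\frac A2(y\mp y^*)^2$ on $\mathbb R$. Suppose that the laws of the
algorithm's observations have Kullback--Leibler divergence at most $1/2$. By Pinsker's
inequality their total variation distance is at most $1/2$. Since
$f_+^\circ+f_-^\circ\ge A(y^*)^2$, one instance then has expected error at least
$A(y^*)^2/4$.

\emph{Gradient noise.} Assume $\sigma>0$ and let $(y^*)^2=\sigma^2/(4\ell^2m\tau R)$.
Play $g_\pm^\circ=\frac\ell2(y\mp y^*)^2$, which satisfies \eqref{eq:feas}. Add
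independent $\mathcal N(0,\sigma^2)$ noise to the $y$-component of each gradient.
Each of the $m\tau R$ queries contributes divergence $2\ell^2(y^*)^2/\sigma^2$, wherever
it is made, so the total is $1/2$. The error is at least
$\sigma^2/(16\rho_+\lambda m\tau R)$.

\emph{Client sampling.} Assume $\tilde\rho\Gamma>0$ and put
\[
\delta=\ell/L,\qquad v=\sqrt{2\tilde\rho\Gamma/\ell},\qquad \beta=(8\delta R)^{-1/2}.
\]
The condition $R\ge L/\lambda$ gives $\beta\le1/2$. In the instance with sign $\pm$, let
\[
h(y)=\begin{cases}
\frac\mu2y^2&\text{with probability }1-\delta,\\
\frac L2(y-v)^2&\text{with probability }\delta(1\pm\beta)/2,\\
\frac L2(y+v)^2&\text{with probability }\delta(1\mp\beta)/2.
\end{cases}
\]
Set $\ell'=(1-\delta)\mu+\ell\in[\ell,2\ell]$, $y^*=\ell\beta v/\ell'$ and
$e=\ell'(y^*)^2/2$. Playing $(h,e)$ gives
$g_\pm^\circ=\eps+\frac{\ell'}2(y\mp y^*)^2$, which satisfies \eqref{eq:feas}. The
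selectable clients are the same in both instances, and only their probabilities differ.
Each round contributes divergence at most
\[
\delta\beta\log\frac{1+\beta}{1-\beta}\le4\delta\beta^2=\frac1{2R}.
\]
Since $y^*\ge\beta v/2$, the error is at least
$A\beta^2v^2/16\ge L\tilde\rho\Gamma/(64\rho_+\lambda R)$.

The larger of these two bounds is at least $Z/(80\rho_+\lambda R)$. Both constructions
have $(y^*)^2\le Z/(\lambda^2R)$.

\paragraph{Proof of (c).}
For $\rho\le\kappa/2$ we have $c\le\rho$ and $\sqrt c\le\sqrt2\rho$. Hence
$\rho+\nu_1\le5\rho_+$, and so $Q+3\eps/\rho_+\le16Q\le32\Qopt$. Recall that
$\eps\le\tilde\rho\Gamma$ and $\zeta_S^2\le\zeta^2\le2L\tilde\rho\Gamma$. With
$\alpha=1$, the first term of $\mathcal V_R$ is therefore at most $3Z/(\lambda R)$. The
two conditions on $R$ bound the second term by $2Z/(\lambda R)$ and the third by
$Z/(\lambda R)$.

\section{Proof of Theorem~\ref{thm:pow}}\label{app:pow}
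Let $\Phi_w=\sum_kq_k(w)F_k$, which differs from $g_w$ by a constant. The clients
selected at $w$ form a feasible subset of $\mathcal A$ in the maximum defining
$\Phi(v)$, for every $v$, and an optimal subset for $v=w$. Hence $\Phi_w\le\Phi$ and
$\Phi_w(w)=\Phi(w)$. In particular,
\begin{equation}\label{eq:minor}
g_w(w)-g_w(w_\Phi)\ge\Phi(w)-\Phi(w_\Phi)\ge0.
\end{equation}

\paragraph{Convergence.}
Apply \eqref{eq:coarse} with $\alpha=1$ and $w_\Phi$ in place of $w^*$. For large $r$,
the quantity $\Delta_r'=\E\|w_r-w_\Phi\|^2$ satisfies
$\Delta_{r+1}'\le(1-s_r\mu/2)\Delta_r'+O(s_r^2)$. Thus $\Delta_r'\to0$, and smoothness
gives $\E F(w_r)\to F(w_\Phi)$.

\paragraph{The bound $Q$.}
Let $w=w_\Phi+u(w^*-w_\Phi)$ with $0<u<1$, and let $x=w-w^*$. Convexity and
\eqref{eq:minor} give $\langle\nabla g_w(w),w-w_\Phi\rangle\ge0$. Since
$x=-\frac{1-u}u(w-w_\Phi)$, we get $\langle\nabla g_w(w),x\rangle\le0$. By strong
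convexity, the left side of \eqref{eq:key} for $g=g_w$ is at most
$(1+\theta)\langle\nabla g_w(w),x\rangle\le0$. Hence $f(w)\le Q$, and letting $u\to0$
gives $f(w_\Phi)\le Q$.

\paragraph{Equality.}
For $\eps=0$, any instance with the given parameters will do, such as the one below
with $\phi=\frac\mu2y^2$, $\psi=\frac L2y^2$ and $g_0=0$. For $\eps>0$, take the
instance attaining equality in Theorem~\ref{thm:floor}(a), with one selectable client
of each sign. These two objectives equal $\frac L2\|w\|^2+O(1+\|w\|)$, while the other
two equal $\frac\mu2\|w\|^2+O(1+\|w\|)$. After we add a large constant to the first
two, they have the largest losses everywhere. This changes neither $\Gamma$ nor the
skews. With $m=2$ and $d=4$, \textsc{Power-of-choice} always selects both, which gives
the same $g_w$ as before. The $y$-coordinate of $w_\Phi$ is $0$, so
$f(w_\Phi)\ge\phi(0)=Q$.

\paragraph{Proof of \eqref{eq:disp}.}
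The condition on $\mathcal A$ implies $F\le\Phi$ and $q_k\le(d/m)p_k$, where
$q_k=q_k(w^*)$. Therefore
\[
F(w_\Phi)-F^*\le\Phi(w^*)-F^*=\sum_k(q_k-p_k)\big(F_k(w^*)-F^*\big).
\]
The claim follows from the Cauchy--Schwarz inequality, because
\[
\sum_{k:\,p_k>0}\frac{(q_k-p_k)^2}{p_k}=\sum_{k:\,p_k>0}\frac{q_k^2}{p_k}-1\le\frac dm-1.
\]

\end{document}
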